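# Concentration of Wasserstein Barycenters under Anisotropic and Sub-Riemannian Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image averages computed by optimal transport on the roto-translation group SE(2) with an anisotropic metric have been reported to look sharper than planar ones. In flat geometry, by contrast, the density of a Wasserstein barycenter never exceeds the largest input density. We determine how far anisotropy can break this rule for exact, unregularized barycenters. Take $N$ equally weighted densities supported in a fixed compact subset of SE(2) with nonempty interior, and let $\zeta\in[1,\infty]$ be the spatial anisotropy. We prove that the largest possible ratio of the peak of the barycenter to the highest peak of the inputs is comparable to $\min(N^2,\zeta^{4/3})$. An analogous sharp law holds on every Lie group with a left-invariant fat distribution. With infinitely many inputs, the density can disappear. On every complete sub-Riemannian manifold of constant rank less than its dimension, we construct a continuous one-parameter family of uniformly bounded continuous densities whose unique barycenter is concentrated on a set of volume zero. The absolute continuity theorem of Kim and Pass therefore extends to none of these manifolds.

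## 1. Introduction

### 1.1. Averaging Images on the Roto-translation Group

An image can be lifted to a density on the space of positions and orientations, which is the Lie group SE(2). A left-invariant metric on this group can charge $\zeta$ times more for sideways motion than for forward motion without breaking roto-translation equivariance. As $\zeta\to\infty$, sideways motion is forbidden and the geometry becomes sub-Riemannian.

Bon, Pai, Bellaard, Mula and Duits [9] computed Wasserstein barycenters of thousands of lifted images with such metrics. Their results are visibly sharper than planar barycenters, and they attribute this to the lifting and the anisotropy. Their algorithm also involves entropic smoothing, an approximate distance and signed wavelets. This leaves a geometric question open: *can the anisotropy alone make a barycenter more concentrated than all of its inputs, and by how much?*

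### 1.2. Barycenters on Geometric Domains

In $\mathbb R^n$, and on manifolds of nonnegative Ricci curvature, a common bound on the input densities also bounds the barycenter. This follows from the work of Agueh and Carlier [2] and Kim and Pass [16]. On compact Riemannian manifolds, Kim and Pass also show that the barycenter of a random measure has a density if the measure has a bounded density with positive probability. Ma [18] extends this to complete manifolds with a lower Ricci bound, and Han, Liu and Zhu [14] treat RCD spaces. All these estimates degenerate on SE(2) as $\zeta\to\infty$, since its lowest Ricci curvature is of order $-\zeta^2$.

Sub-Riemannian optimal transport was developed in [4, 1, 12]. Juillet [15] showed that the curvature-dimension conditions fail on the Heisenberg group. Nevertheless, for *two* measures the Riemannian interpolation inequalities survive with modified coefficients, by Balogh, Kristály and Sipos [6] and Barilari and Rizzi [7]. For *finitely many* measures, Pass, Pinamonti and Vedovato [20] studied the multi-marginal problem on the Heisenberg group. Lin [17] proved an absolute continuity theorem for barycenters of finitely many measures on ideal sub-Riemannian manifolds.

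Loss of regularity is known in other settings. Barycenters on metric graphs can have atoms at branch points [8]. Euclidean $p$-Wasserstein barycenters of more than two measures can lose integrability when only one input is assumed bounded [10].

### 1.3. Contributions

We show that the two-measure theory does not predict the behavior of many measures.

1. **A sharp concentration law** (Theorem 4.1). Let $G$ be an $n$-dimensional Lie group with a left-invariant fat distribution of rank $k$ and corank $q\ge1$. For $N$ equally weighted inputs supported in a fixed compact set with nonempty interior, the largest possible gain in peak density is comparable to
$$\min\big(N^k,\ \zeta^{2kq/n}\big).$$
On SE(2) this is $\min(N^2,\zeta^{4/3})$. A large gain thus needs both many inputs and a strong anisotropy.

2. **No Jensen inequality for three measures** (Theorem 4.1). In the same setting, for fixed $N\ge3$, the largest gain in $\int f\log f$ is $2q(1-1/N)\log\zeta$ up to a bounded error. It is infinite in the sub-Riemannian case. For two measures on the Heisenberg group it is finite [6].

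3. **Singular barycenters** (Theorem 5.1). Every complete sub-Riemannian manifold of constant rank less than its dimension carries a random, uniformly bounded, continuous density whose unique barycenter is purely singular. On SE(2), all inputs can be taken arbitrarily close in $L^1$ to any prescribed continuous density with compact support.

One mechanism produces all three effects. Suppose an input is transported only a short distance $\delta$. Its potential can then absorb a second derivative of size $\min(\delta^{-2},\zeta^2)$ in the expensive direction, at a bounded cost in its Jacobian. The potentials sum to zero, so the other inputs may be stretched strongly in that direction relative to the barycenter.

These are extremal statements about the exact distance and about densities on the group. They do not analyze the regularized algorithm of [9] or its projection to the image plane.

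### 1.4. Structure of the Article

Section 2 fixes notation and recalls the results we use. Section 3 shows how to build barycenters from smooth potentials and how to perturb them. Section 4 proves the concentration law, and Section 5 constructs singular barycenters.

## 2. Background: Anisotropic Metrics and Barycenters

### 2.1. Riemannian and Sub-Riemannian Metrics

Throughout, $M$ is a connected, complete Riemannian or sub-Riemannian manifold of dimension $n$. It has a distance $d$ and a smooth positive measure $\mathrm{vol}$, and the cost is $c=d^2/2$. In the sub-Riemannian case, curves must be tangent to a smooth bracket-generating distribution $\mathcal D$ of constant rank $k<n$. Vectors in $\mathcal D$ are called *horizontal*, and $q=n-k$.

In both cases we write $a:T^*M\to TM$ for the cometric, $\nabla u=a\,du$ for the gradient, and $H(x,p)=\frac12\langle a(x)p,p\rangle$ for the Hamiltonian. The projection to $M$ of the time-$t$ Hamiltonian flow is denoted by $E_t(x,p)$.

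### 2.2. Lie Groups and the Special Euclidean Group

Let $G$ be a connected Lie group with left Haar measure $\mathrm{vol}$. Fix an inner product on its Lie algebra $\mathfrak g$, and use it to identify $\mathfrak g^*$ with $\mathfrak g$. Fix a proper subspace $\mathfrak h$ of dimension $k$ that generates $\mathfrak g$. We write $p=p_H+p_V$ with $p_H\in\mathfrak h$ and $p_V\perp\mathfrak h$. The left-invariant metric of *anisotropy* $\zeta\in[1,\infty]$ has cometric
$$a=\operatorname{diag}(I_k,\ \zeta^{-2}I_q).$$
Its distance $d_\zeta$ increases to the sub-Riemannian distance $d_\infty$ as $\zeta\to\infty$, uniformly on compact sets [13]. The distribution is *fat* if $\mathfrak h+[X,\mathfrak h]=\mathfrak g$ for every nonzero $X\in\mathfrak h$.

On SE(2), the metrics of [9] make the fields
$$\mathcal A_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y,\qquad \mathcal A_2=-\sin\theta\,\partial_x+\cos\theta\,\partial_y,\qquad \mathcal A_3=\partial_\theta$$
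orthogonal, with lengths $w_1,w_2,w_3$. We fix $w_1,w_3$ and put $w_2=\zeta w_1$. Then $\mathfrak h=\operatorname{span}(\mathcal A_1,\mathcal A_3)$ is fat, with $(n,k,q)=(3,2,1)$. Other fat examples are the Heisenberg groups and SO(3) with any plane $\mathfrak h$.

### 2.3. Wasserstein Barycenters

A *barycenter* of a random probability measure $\mu_\omega$ is a minimizer of $\nu\mapsto\mathbb E\,W_2^2(\nu,\mu_\omega)$. A barycenter of $\mu_1,\dots,\mu_N$ corresponds to a uniformly chosen index. It is concentrated on points that minimize $\sum_i c(\cdot,y_i)$ for some $y_i\in\operatorname{spt}\mu_i$. In particular, if all inputs are supported in a set of diameter $D$, then these points are within distance $2D$ of every $y_i$.

The next statement combines the Jacobian equation of Cordero-Erausquin, McCann and Schmuckenschläger [11, Theorem 4.2] with [16, Theorems 4.4 and 5.1]. For noncompact manifolds see [18, Section 2.3 and Theorem 3.13].

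**Proposition 2.1.** *Let $M$ be Riemannian, let $\mathrm{vol}$ be a constant multiple of its volume, and let $f_1,\dots,f_N$ be compactly supported probability densities. Their barycenter is unique and has a density $\bar f$. Let $T_i$ be the optimal map from $\bar f$ to $f_i$. For $\bar f$-almost every $x$, with $y_i=T_i(x)$, the following hold.*

- *The point $x$ minimizes $\sum_i c(\cdot,y_i)$, and no $y_i$ lies in the cut locus of $x$.*
- *There are positive semidefinite forms $B_i$ on $T_xM$ with*
$$\sum_i B_i\le \operatorname{Hess}_x\sum_i c(\cdot,y_i),\qquad \bar f(x)=f_i(y_i)\,|\det(P_iB_i)|.\tag{2.1}$$

*Here $P_i=\partial_pE_1(x,p_i)$, where $p_i$ is the initial covector of the minimizing geodesic from $x$ to $y_i$.*

The Hessian in (2.1) is taken at a critical point, so it can be computed in any chart.

For a fat sub-Riemannian structure, optimal transport between compactly supported measures is induced by a unique map when the source has a density [12]. By strict convexity [18, Proposition 2.10], the barycenter of finitely many compactly supported densities is then also unique.

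## 3. Barycenters from Smooth Potentials

### 3.1. Admissible Potentials

For $u\in C_c^\infty(M)$ put $T_t(x)=E_t(x,du(x))$. Let $J_t=|\det DT_t|$ be its Jacobian with respect to $\mathrm{vol}$. We add a superscript $u$ when needed. We call $u$ *admissible* if $J_t(x)>0$ for all $x\in M$ and $t\in[0,1]$. The *transform* of a bounded function $u$ is
$$U(y)=\inf_x\,[u(x)+c(x,y)].$$

**Lemma 3.1.** *Let $u$ be admissible. Each $T_t$ is a diffeomorphism that is the identity outside $\operatorname{spt}u$, and*
$$U(T_1x)=u(x)+c(x,T_1x).\tag{3.1}$$
*Moreover $U$ is smooth, and $dU(T_1x)$ is the image of $du(x)$ under the time-one Hamiltonian flow.*

*Proof.* The map $(t,x)\mapsto(t,T_tx)$ is a proper local homeomorphism of $[0,1]\times M$, hence a covering. It has one sheet over $t=0$, so it is a bijection.

By the method of characteristics, $U_t(T_tx):=u(x)+tH(x,du(x))$ is a smooth solution of $\partial_tU_t+H(\cdot,dU_t)=0$. Its differential $dU_t(T_tx)$ is the time-$t$ image of $du(x)$. Along any curve $\gamma$ of finite energy,
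$$\tfrac{d}{dt}U_t(\gamma)=\langle dU_t,\dot\gamma\rangle-H(\gamma,dU_t)\le\tfrac12|\dot\gamma|^2,$$
with equality for $\gamma(t)=T_tx$. Integration gives $U_1=U$ and (3.1). ∎

**Lemma 3.2.** *Let $u_\omega$ and $T_\omega$ be functions and maps that are jointly continuous in $(\omega,x)$, where $\omega$ is a random parameter in a compact space. Assume that the $u_\omega$ are uniformly bounded, that $\mathbb E\,u_\omega=0$, and that each pair $(u_\omega,T_\omega)$ satisfies (3.1).*

*Then every compactly supported probability measure $\bar\mu$ is a barycenter of $\mu_\omega=(T_\omega)_\#\bar\mu$. If the $\mu_\omega$ have densities and the transforms $U_\omega$ are locally Lipschitz in charts, it is the only barycenter.*

*Proof.* For every $\nu$ we have $\frac12W_2^2(\nu,\mu_\omega)\ge\int U_\omega\,d\mu_\omega-\int u_\omega\,d\nu$, with equality for $\nu=\bar\mu$. The expectation of the right side does not depend on $\nu$. Hence $\bar\mu$ is a barycenter.

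If $\nu$ is any barycenter, equality holds for almost every $\omega$. An optimal plan from $\nu$ to $\mu_\omega$ is then concentrated on pairs with $U_\omega(y)=u_\omega(x)+c(x,y)$. For such a pair, $U_\omega-u_\omega(x)$ touches $c(x,\cdot)$ from below at $y$. If $U_\omega$ is differentiable at $y$, the Lagrange multiplier rule gives $x=E_1(y,-dU_\omega(y))$; see [1] or [21, Chapter 2]. By Rademacher's theorem this applies at $\mu_\omega$-almost every $y$. So $\nu$ is the image of $\mu_\omega$ under a map that does not depend on $\nu$. ∎

### 3.2. Perturbing a Potential

For admissible $u$, define $K_t(x)=(DT_t(x))^{-1}\,\partial_pE_t(x,du(x))$. This maps $T_x^*M$ to $T_xM$, and we also regard it as a bilinear form on covectors.

**Lemma 3.3.** *Let $u$ be admissible.*

*(a) The form $K_t$ is symmetric, positive semidefinite and nondecreasing in $t$, since*
$$K_t=\int_0^t(DT_s)^{-1}\,a(T_sx)\,(DT_s)^{-\top}ds.\tag{3.2}$$

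*(b) Let $M$ be sub-Riemannian and $\alpha\in T_x^*M$. If $\alpha|_{\mathcal D}\ne0$, then $K_1(\alpha,\alpha)>0$. If $\alpha|_{\mathcal D}=0$, then $K_1(\alpha,\alpha)=0$ when $du(x)=0$, and $K_1(\alpha,\alpha)>0$ when $\alpha([\nabla u,Y](x))\neq0$ for some horizontal field $Y$.*

*(c) Let $\phi_j$ be smooth functions supported in a fixed compact subset of a chart. Suppose that $\phi_j\to0$ in $C^1$ and that $D^2\phi_j$ stays bounded. Then, uniformly in $t$ and $x$,*
$$T_t^{u+\phi_j}\to T_t^u,\qquad J_t^{u+\phi_j}=J_t^u\,\big|\det(I+K_t\,D^2\phi_j)\big|+o(1).$$
*The convergence is also uniform over a compact smooth family of admissible $u$, provided the assumptions on $\phi_j$ hold uniformly.*

*Proof.* (a) Let $\phi\in C_c^\infty(M)$. Replace $u$ by $u+\tau\phi$, which is admissible for small $\tau$, and differentiate at $\tau=0$. The linearized Hamilton–Jacobi equation says that $\partial_\tau U_t$ is constant along characteristics. Thus $\partial_\tau U_t=\phi\circ T_t^{-1}$. Since $T_t$ is the flow of $a\,dU_t$, variation of constants gives
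$$\partial_\tau T_t(x)=DT_t\int_0^t(DT_s)^{-1}a(T_sx)(DT_s)^{-\top}d\phi(x)\,ds.$$
The left side also equals $\partial_pE_t\,d\phi(x)$, and $d\phi(x)$ is arbitrary.

(b) If $K_1(\alpha,\alpha)=0$, then (3.2) gives $\alpha\big((DT_t)^{-1}Y(T_tx)\big)=0$ for all $t$ and all horizontal $Y$. At $t=0$ this says $\alpha|_{\mathcal D}=0$. Its derivative at $t=0$ says $\alpha([\nabla u,Y])=0$. This proves both positivity claims. If $\alpha|_{\mathcal D}=0$, then $E_1(x,\tau\alpha)=x$ for all $\tau$. Hence $K_1\alpha=0$ when $du(x)=0$.

(c) In the chart, $DT_t^{u+\phi}=\partial_xE_t+\partial_pE_t\,(D^2u+D^2\phi)$, with coefficients evaluated at $(x,du+d\phi)$. Evaluating them at $(x,du)$ instead changes the Jacobian by $o(1)$. It turns the matrix into $DT_t^u\,(I+K_tD^2\phi)$. ∎

We also need a standard logarithmic cutoff. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Put $\chi_j(x)=\chi(j^{-1}\log|x|)$. For a symmetric matrix $Q$,
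$$\phi_j^Q(x):=\tfrac12\chi_j(x)\langle Qx,x\rangle\qquad\text{satisfies}\qquad D^2\phi_j^Q=\chi_jQ+O(1/j).\tag{3.3}$$
These functions are smooth, are supported in $|x|\le e^{-j}$, and tend to $0$ in $C^1$.

## 4. The Sharp Concentration Law

In this section $(G,\mathfrak h)$ is fat and $\Omega\subset G$ is compact with nonempty interior. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $G$, $\mathfrak h$, the inner product and $\Omega$. They never depend on $N$ or $\zeta$.

Write $\operatorname{Ent}(f)=\int f\log f\,d\mathrm{vol}$, and define
$$\mathcal S(N,\zeta)=\sup\frac{\|\bar f\|_\infty}{\max_i\|f_i\|_\infty},\qquad \mathcal E(N,\zeta)=\sup\Big[\operatorname{Ent}(\bar f)-\frac1N\sum_i\operatorname{Ent}(f_i)\Big].$$
The suprema run over bounded probability densities $f_1,\dots,f_N$ supported in $\Omega$, and $\bar f$ is their barycenter for $d_\zeta$. The proof below shows that this barycenter has a density also when $\zeta=\infty$.

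**Theorem 4.1.** *Let $(G,\mathfrak h)$ be fat and let $\Omega$ be compact with nonempty interior. For all $N\ge1$ and $\zeta\in[1,\infty]$,*
$$\mathcal S(N,\zeta)\asymp\min\big(N^k,\ \zeta^{2kq/n}\big).$$
*For $N\ge3$ we have $\mathcal E(N,\infty)=\infty$, and for finite $\zeta$,*
$$\mathcal E(N,\zeta)=2q\Big(1-\frac1N\Big)\log\zeta+O(\log N).$$

### 4.1. Geodesic Estimates That Are Uniform in the Anisotropy

Let $R$ be twice the $d_\infty$-diameter of $\Omega$. The next lemma replaces curvature comparison. Its first part is an anisotropy-uniform form of the Lipschitz estimate of Agrachev and Lee [1].

**Lemma 4.2.** *Let $\zeta<\infty$. Let $\gamma:[0,1]\to G$ be a minimizing geodesic from $e$ to $y$, of length at most $R$ and with initial covector $p$. Put*
$$\sigma^2=|p_H|^2+\zeta^{-2},\qquad \Delta=\operatorname{diag}(I_k,\sigma I_q).$$

1. *We have $|p|\lesssim1$.*
2. *In left-invariant frames, $|\det\partial_pE_1(e,p)|\lesssim\sigma^{2q}$.*
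3. *If $y$ is not in the cut locus of $e$, then the Hessian of $\xi\mapsto c(\exp\xi,y)$ at $0$ is $\lesssim\Delta^{-2}$.*

*Proof.* Put $A_t=\operatorname{Ad}_{\gamma(t)}$ and $v=\gamma^{-1}\dot\gamma$. Then $\dot A_t=A_t\operatorname{ad}_v$, and conservation of momentum gives $v=aA_t^\top p$. Also $|v|^2\le\langle ap,p\rangle\le R^2$. In particular $\sigma\lesssim1$.

For a piecewise smooth $\xi:[0,1]\to\mathfrak g$, the curve $\exp(s\xi(t))\gamma(t)$ has left velocity
$$v+A_t^{-1}\big(s\dot\xi-\tfrac{s^2}2[\xi,\dot\xi]\big)$$
up to third order in $s$. Write $\dot\xi=A_ta^{1/2}z$. The second derivative of the energy at $s=0$ is then
$$\mathcal I(\xi)=\int_0^1|z|^2-\langle p,[\xi,\dot\xi]\rangle\,dt.\tag{4.1}$$

*Part 1.* Take orthonormal $e_1,e_2\in\mathfrak h$, ordered so that $\varpi=\langle p,[e_1,e_2]\rangle\ge0$. For $0<\tau\le1$, let
$$z(t)=\sum_{j=1}^{n+1}z_j\Big(\cos\frac{2\pi jt}{\tau}\,e_1+\sin\frac{2\pi jt}{\tau}\,e_2\Big)\quad\text{on }[0,\tau].$$
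Let $z=0$ afterwards, and let $\xi(0)=0$. The condition $\xi(1)=0$ consists of $n$ linear equations, so it has a solution with $\sum z_j^2=1$. For this solution $\mathcal I(\xi)\ge0$, because $\gamma$ is minimizing.

On $[0,\tau]$ we have $A_t=I+O(\tau)$, and
$$\int_0^\tau\Big[\int_0^tz,\ z(t)\Big]dt=\tau^2\sum_j\frac{z_j^2}{2\pi j}\,[e_1,e_2].$$
Therefore
$$0\le\tau-\frac{\tau^2\varpi}{2\pi(n+1)}+O(\tau^3|p|),$$
so $\varpi\lesssim\tau^{-1}+\tau|p|$. Since $\mathfrak h+[\mathfrak h,\mathfrak h]=\mathfrak g$ and $|p_H|\le R$, we obtain $|p|\lesssim\tau^{-1}+\tau|p|$. A small fixed $\tau$ gives $|p|\lesssim1$.

*Part 2.* By Part 1, $|v|\lesssim\sigma$ and $A_t=I+O(t\sigma)$. Since $\zeta^{-1}\le\sigma\lesssim1$, the matrices
$$b_t=\Delta^{-1}A_ta^{1/2}$$
are uniformly bounded.

Vary $p$ in the direction $\eta$, and let $\xi=(\delta\gamma)\gamma^{-1}$ be the resulting Jacobi field. Linearizing $v=aA_t^\top p$ gives
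$$\dot\xi=A_taA_t^\top\big(\eta+\operatorname{ad}_\xi^\top p\big),\qquad \xi(0)=0.$$
Here $A_taA_t^\top=\Delta b_tb_t^\top\Delta$. Gronwall's inequality gives $|\Delta^{-1}\xi(1)|\lesssim|\Delta\eta|$. In left-invariant frames, $\partial_pE_1\,\eta=A_1^{-1}\xi(1)$. Its determinant is therefore $O((\det\Delta)^2)=O(\sigma^{2q})$.

*Part 3.* We first show that $\Gamma=\int_0^1b_tb_t^\top dt\gtrsim I$. From $v=ap+O(t\sigma)$ we get $A_t=I+t\operatorname{ad}_{ap}+O(t^2\sigma)$. So for a unit vector $\eta$,
$$b_t^\top\eta=\ell_0+t\ell_1+O(t^2),\qquad \ell_0=\eta_H+\frac{\eta_V}{\zeta\sigma},\qquad \ell_1=a^{1/2}\operatorname{ad}_{ap}^\top\Big(\eta_H+\frac{\eta_V}\sigma\Big).$$
The horizontal part of $\ell_1$ equals $\sigma^{-1}(\operatorname{ad}_{p_H}^\top\eta_V)_H+O(|\ell_0|)$. Fatness and compactness of the unit spheres give $|(\operatorname{ad}_{p_H}^\top\eta_V)_H|\gtrsim|p_H||\eta_V|$. Hence
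$$|\ell_0|+|\ell_1|\gtrsim|\eta_H|+\frac{\zeta^{-1}+|p_H|}{\sigma}|\eta_V|\ge1.$$
In $L^2(0,\tau)$, the affine part of $b_t^\top\eta$ thus has norm $\gtrsim\tau^{3/2}$, while the remainder has norm $O(\tau^{5/2})$. A small fixed $\tau$ gives $\Gamma\gtrsim I$.

Given $\xi_0$, put
$$z=-b_t^\top\Gamma^{-1}\Delta^{-1}\xi_0,\qquad \xi(t)=\xi_0+\Delta\int_0^tb_sz(s)\,ds.$$
Then $\xi(1)=0$, and $|z|$, $|\xi|$, $|\dot\xi|$ are all $\lesssim|\Delta^{-1}\xi_0|$. The energy of $\exp(s\xi)\gamma$ is at least $c(\exp s\xi_0,y)$, with equality at $s=0$. By (4.1), the Hessian in the direction $\xi_0$ is at most $\mathcal I(\xi)\lesssim|\Delta^{-1}\xi_0|^2$. ∎

### 4.2. Upper Bounds

We follow the determinant argument of Kim and Pass [16], but keep track of the scale of each input.

*Proof of the upper bounds in Theorem 4.1.* Let $\zeta<\infty$ and take $x$ as in Proposition 2.1. After a left translation, Lemma 4.2 applies to each geodesic from $x$ to $y_i$. Put
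$$\beta_i=\sigma_i^{-2},\qquad \beta_*=\max_i\beta_i,\qquad J_i=\bar f(x)/f_i(y_i).$$
Then $1\lesssim\beta_i\le\zeta^2$. By (2.1) and Lemma 4.2,
$$\det B_i\gtrsim J_i\beta_i^q,\qquad \frac1N\sum_iB_i\lesssim\operatorname{diag}\Big(I_k,\ \frac1N\sum_i\beta_i\,I_q\Big).$$
The function $\det^{1/n}$ is concave and monotone on positive semidefinite matrices. Therefore
$$\frac1N\sum_i\big(J_i\beta_i^q\big)^{1/n}\lesssim\Big(\frac1N\sum_i\beta_i\Big)^{q/n}.\tag{4.2}$$

Let $\bar\beta=\frac1N\sum_i\beta_i^{q/n}$. Since $\frac1N\sum_i\beta_i\le\beta_*^{k/n}\bar\beta$, inequality (4.2) gives
$$\min_iJ_i\lesssim\big(\beta_*^{q/n}/\bar\beta\big)^k.$$
The ratio in parentheses is at most $N$. It is also $\lesssim\zeta^{2q/n}$, because $\bar\beta\gtrsim1$. As $\bar f(x)\le\min_iJ_i\cdot\max_i\|f_i\|_\infty$ almost everywhere, the bound on $\mathcal S$ follows.

The arithmetic–geometric mean inequality applied to (4.2) gives
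$$\frac1N\sum_i\log J_i\le q\log\beta_*-\frac qN\sum_i\log\beta_i+O(1)\le q\Big(1-\frac1N\Big)\log\zeta^2+O(1).$$
Since $\int\bar f\log J_i=\operatorname{Ent}(\bar f)-\operatorname{Ent}(f_i)$, this bounds $\mathcal E$.

Finally, fix the inputs and let $\zeta\to\infty$. The barycenters are supported in a fixed compact set, on which $d_\zeta\to d_\infty$ uniformly. So they converge weakly to the unique sub-Riemannian barycenter. The $L^\infty$ bound passes to the limit. ∎

### 4.3. Lower Bounds

The extremal configurations have $m$ inputs at the barycenter and $N-m$ inputs at a fixed distance from it.

**Lemma 4.3.** *Let $1\le m\le N-2$ and $r=m/(N-m)$. Let $\Lambda$ be a finite number with $0<\Lambda\le\zeta^2/2$. There are a smooth probability density $\bar f$ and diffeomorphisms $T_1,\dots,T_N$ with the following properties. The densities $f_i=(T_i)_\#\bar f$ are supported in $\Omega$ and have barycenter $\bar f$. On $\operatorname{spt}\bar f$, the Jacobians satisfy*
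$$|\det DT_i|\gtrsim r^{-k}\quad(i\le m),\qquad |\det DT_i|\gtrsim(r\Lambda)^q\quad(i>m).$$

*Proof.* By left-invariance we may assume that $e$ is interior to $\Omega$. We use exponential coordinates at $e$.

Fix $u_0\in C_c^\infty(\operatorname{int}\Omega)$ with $du_0(e)|_{\mathfrak h}\ne0$. The Hamiltonian depends smoothly on $\zeta^{-2}\in[0,1]$. After scaling $u_0$ down, the potentials $su_0$ with $s\in\{1,-1,-2\}$ are thus admissible for every $\zeta$, with Jacobians at least $1/2$. Their forms $K_1(e)$ are positive definite, by (3.2) if $\zeta<\infty$, and by Lemma 3.3(b) and fatness if $\zeta=\infty$. By compactness, there is $C_0$ such that
$$C_0^{-1}I\le K_1(e)\le C_0I\qquad\text{for all }\zeta.$$

Since $N-m\ge2$, we can choose $s_{m+1},\dots,s_N\in\{1,-1,-2\}$ with sum zero. Put
$$Q=\operatorname{diag}\Big(\frac1{2C_0r}I_k,\ -\Lambda I_q\Big),\qquad u_i=\begin{cases}\phi_j^Q,&i\le m,\\ s_iu_0-r\phi_j^Q,&i>m.\end{cases}$$
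Then $\sum_iu_i=0$. We let $j\to\infty$ with all other data fixed, and apply Lemma 3.3(c) with (3.3). The supports of $\phi_j^Q$ shrink to $e$, so $K_t$ may be evaluated at $e$.

For $i\le m$ the unperturbed potential is $0$, so $K_t=ta$. Hence
$$\det(I+\chi_jK_tQ)=\Big(1+\frac{t\chi_j}{2C_0r}\Big)^k\big(1-t\chi_j\Lambda\zeta^{-2}\big)^q.$$
This is at least $2^{-q}$, and it is $\gtrsim r^{-k}$ when $t=\chi_j=1$.

For $i>m$, let $\Pi$ be the orthogonal projection onto $\mathfrak h^\perp$. Since $K_t\le C_0I$,
$$I-r\chi_jK_t^{1/2}QK_t^{1/2}\ \ge\ \tfrac12I+r\Lambda\chi_j\,K_t^{1/2}\Pi K_t^{1/2}.$$
So $\det(I-r\chi_jK_tQ)\ge2^{-n}$. The matrix $K_1^{1/2}\Pi K_1^{1/2}$ has $q$ eigenvalues that are at least $C_0^{-1}$. Hence the determinant is $\gtrsim(r\Lambda)^q$ when $t=\chi_j=1$.

For large $j$, all $u_i$ are therefore admissible, and their time-one maps $T_i$ satisfy the stated bounds near $e$. These maps preserve $\Omega$. Take any smooth $\bar f$ supported close enough to $e$, and apply Lemmas 3.1 and 3.2. ∎

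*Proof of the lower bounds in Theorem 4.1.* Let $\vartheta=\max(1/N,\zeta^{-2q/n})$. We must show that $\mathcal S\gtrsim\vartheta^{-k}$. Equal inputs give $\mathcal S\ge1$, so we may assume $\vartheta\le1/6$.

Take $m=\lceil\vartheta N\rceil$. Then $m\le N/3$ and $\vartheta\le r\le3\vartheta$. The choice $\Lambda=\frac12r^{-n/q}$ is allowed in Lemma 4.3, and it makes every Jacobian $\gtrsim r^{-k}$. Thus $\|f_i\|_\infty\lesssim\vartheta^k\|\bar f\|_\infty$ for all $i$.

For the entropy take $m=1$. Lemma 4.3 gives
$$\mathcal E(N,\zeta)\ge q\Big(1-\frac1N\Big)\log\frac{\Lambda}{N}-O(1).$$
Choose $\Lambda=\zeta^2/2$ if $\zeta$ is finite, and let $\Lambda\to\infty$ otherwise. ∎

## 5. Singular Barycenters

The examples in Lemma 4.3 have very small supports. We now show that, with infinitely many inputs, all the mass of a prescribed density can be concentrated while the inputs stay bounded.

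In this section $M$ is sub-Riemannian, and neither a group structure nor fatness is assumed. Let $O$ be the set of points at which some bracket of two horizontal fields is not horizontal. It is open, and it is dense by the Frobenius theorem. For a left-invariant structure, $O$ is the whole group.

**Theorem 5.1.** *Let $M$ be a complete sub-Riemannian manifold of constant rank $k<n$. Let $\rho$ be a continuous probability density with compact support in $O$, and let $\eta>0$. There is a continuous, compactly supported function $(\omega,y)\mapsto f_\omega(y)$ on $[-1,1]\times M$ with the following properties.*

1. *Each $f_\omega$ is a probability density with $f_\omega\le\rho+\eta$ and $\|f_\omega-\rho\|_{L^1}\le\eta$.*
2. *For $\omega$ uniform in $[-1,1]$, the barycenter of $f_\omega$ is unique and is concentrated on a set of volume zero.*

The barycenter will be a variant of a Riesz product [22], built by an iteration in the manner of Nash [19]. The use of fast oscillations to circumvent non-integrability is in the spirit of Alberti [3] and Balogh [5].

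### 5.1. Setting

Near each point of $O$, choose a nonvanishing one-form $\alpha$ that annihilates $\mathcal D$, and a horizontal field $Y$, such that $X\mapsto\alpha([X,Y])$ is nonzero on $\mathcal D$. This map is tensorial, so it equals $\langle Z,X\rangle$ for a nonvanishing horizontal field $Z$. Thus
$$\alpha([\nabla u,Y])=Zu.\tag{5.1}$$
On a smaller neighborhood, choose a function $s$ with $Zs=1$ and $|s|\le1/4$.

Fix a compact neighborhood $W$ of $\operatorname{spt}\rho$. All densities below are supported in $W$. A bound $f_\omega\le\rho+\eta$ then implies $\|f_\omega-\rho\|_{L^1}\le2\eta\,\mathrm{vol}(W)$. Since $\eta$ is arbitrary, only the pointwise bound in assertion 1 needs proof.

Cover $\operatorname{spt}\rho$ by finitely many coordinate neighborhoods of the above kind inside $W$. They contain disjoint open sets that carry almost all the mass of $\rho$. We regard the union $V$ of these sets as one disconnected chart, on which $\alpha,Y,Z,s$ are defined. Cutting off, smoothing and normalizing gives a smooth probability density $\varrho_0\le\rho+\eta/3$ with compact support in $V$.

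Fix a compact $\Sigma\subset V$ whose interior contains $\operatorname{spt}\varrho_0$. Fix $\psi\in C_c^\infty(V)$ with $0\le\psi\le1$ and $\psi=1$ near $\Sigma$.

A *state* consists of a smooth probability density $\varrho$ supported in $\operatorname{spt}\varrho_0$, and a smooth family $(u_\omega)_{|\omega|\le1}$ supported in $\operatorname{spt}\psi$, such that:

- **(S1)** Each $u_\omega$ is admissible, and $\int_{-1}^1u_\omega\,d\omega=0$.
- **(S2)** For $x\in\Sigma$, we have $du_\omega(x)=0$ when $\omega=s(x)$. Moreover $Zu_\omega(x)=(s(x)-\omega)\,b(\omega,x)$, where $b$ is continuous and positive on $[-1,1]\times\Sigma$.

Thus each point of $\Sigma$ is left at rest by exactly one input.

Write $T_\omega$ and $J_\omega$ for the time-one map of $u_\omega$ and its Jacobian. The inputs of the state are $f_\omega=(T_\omega)_\#\varrho$. We put
$$F(\omega,x)=f_\omega(T_\omega x)=\frac{\varrho(x)}{J_\omega(x)},$$
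and call $\delta=\max_{x\in\Sigma}F(s(x),x)$ the *level* of the state. All $C^1$ norms below are taken in $x$, uniformly in $\omega$.

We will perturb a fixed state along a sequence for which $T'_\omega\to T_\omega$ uniformly. Since $f$ is uniformly continuous,
$$(f'_\omega-f_\omega)(T'_\omega x)=F'(\omega,x)-F(\omega,x)+o(1).\tag{5.2}$$
So it suffices to estimate $F'-F$.

An initial state is given by $\varrho_0$ and
$$u_\omega(x)=\tau\,\psi(x)\int_0^{s(x)}(t-\omega)(1+3t\omega)\,dt$$
with $\tau>0$ small. Indeed, $\int_{-1}^1(t-\omega)(1+3t\omega)\,d\omega=0$, and $1+3s\omega\ge1/4$. For small $\tau$, its inputs satisfy $f_\omega\le\rho+2\eta/3$.

### 5.2. Lowering the Level

The first step thins out each input near the points that it leaves at rest.

**Lemma 5.2.** *Given a state of level $\delta$ and $\varepsilon>0$, there is a state with the same $\varrho$ and of level at most $\varepsilon$, such that*
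$$\|u'-u\|_{C^1}\le\varepsilon,\qquad f-\delta-\varepsilon\le f'\le f+\varepsilon.$$

*Proof.* Since $ds(Z)=1$, Lemma 3.3(b) gives constants with $0<\kappa_0\le K_1^{u_\omega}(ds,ds)\le\kappa_1$ on $[-1,1]\times\operatorname{spt}\psi$. Choose $A>0$ with $\delta/(1+A\kappa_0)<\varepsilon$. Choose $\nu>0$ so small that
$$\nu<\min b,\qquad \nu\kappa_1\le\tfrac12,\qquad \frac{F}{1-\nu\kappa_1}\le F+\frac\varepsilon2.$$

There is $\Phi\in C_c^\infty(\mathbb R)$ with
$$\Phi'(0)=0,\qquad\Phi''(0)=A,\qquad\Phi''\ge-\nu,\qquad\textstyle\int\Phi=0.$$
To get it, take (3.3) in dimension one with $Q=A$ and $j$ large. Then subtract a small multiple of a fixed bump supported away from $0$.

Put
$$\phi_\omega=r^2\psi\,\Phi\Big(\frac{s-\omega}r\Big),\qquad u'_\omega=u_\omega+\phi_\omega,$$
and let $r\to0$. For small $r$ we have $\int\phi_\omega\,d\omega=0$. Moreover $\phi_\omega\to0$ in $C^1$, and $D^2\phi_\omega=\psi\,\Phi''\,ds\otimes ds+o(1)$. Hence
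$$\det(I+K_tD^2\phi_\omega)=1+\psi\,\Phi''K_t(ds,ds)+o(1)\ge\tfrac12+o(1).$$
By Lemma 3.3(c), condition (S1) holds for small $r$.

On $\Sigma$ we have $d\phi_\omega=r\,\Phi'(z)\,ds$ with $z=(s-\omega)/r$. This vanishes when $\omega=s$. It changes $b$ by $\Phi'(z)/z\ge-\nu$, so (S2) holds.

Finally,
$$F'=\frac{F}{1+\Phi''K_1(ds,ds)}+o(1).$$
This gives the bound on the level and $F'\le F+\varepsilon/2+o(1)$. Outside a strip $|s-\omega|\le Cr$ we have $F'=F$. Inside it, $F\le\delta+o(1)$ and $F'\ge0$. Now apply (5.2). ∎

### 5.3. Adding a Grating

The second step modulates the barycenter by a fine grating that almost no input sees. This is where the sub-Riemannian structure is used.

**Lemma 5.3.** *Let a state of level $\delta$, a number $\varepsilon>0$ and finitely many continuous functions $h_i$ be given. There is a state of level at most $2\delta+\varepsilon$ such that*
$$\|u'-u\|_{C^1}\le\varepsilon,\qquad|f'-f|\le2\delta+\varepsilon,\qquad\Big|\int h_i\,(\varrho'-\varrho)\Big|\le\varepsilon,\qquad\int\sqrt{\varrho'}\le0.995\int\sqrt\varrho.$$

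*Proof. Step 1: weights.* Put $\kappa(\omega,x)=K_1^{u_\omega}(x)(\alpha,\alpha)$, a smooth function. Let $x\in\Sigma$. By (S2), (5.1) and Lemma 3.3(b), $\kappa$ vanishes exactly when $\omega=s(x)$. Therefore
$$0<\kappa(\omega,x)\le C|s(x)-\omega|\qquad(\omega\ne s(x)).\tag{5.3}$$

Choose $r\in(0,1/2)$ such that $F\le\delta+\varepsilon/4$ where $|s-\omega|\le r$. Take smooth functions $m_\pm:\mathbb R\to[0,1]$ as follows. The function $m_+$ vanishes for $|t|\le r/2$ and equals $1$ for $|t|\ge r$. The function $m_-$ has compact support in $\{0<|t|<r/2\}$. Put
$$I_\pm(x)=\int_{-1}^1\frac{m_\pm(s(x)-\omega)}{\kappa(\omega,x)}\,d\omega.$$
The function $I_+$ is positive and bounded on $\Sigma$. By (5.3), $I_-\ge C^{-1}\int m_-(t)|t|^{-1}dt$. Since $1/|t|$ is not integrable at $0$, we can choose $m_-$ so that $I_-\ge I_+$ on $\Sigma$. Define
$$m(\omega,x)=m_+(s-\omega)-\frac{I_+(x)}{I_-(x)}\,m_-(s-\omega).$$
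Then $|m|\le1$ and $m=1$ for $|s-\omega|\ge r$. Also $m=0$ for $|s-\omega|\le r'$, for some $r'>0$. The quotient $m/\kappa$ is smooth on $[-1,1]\times\operatorname{int}\Sigma$, and
$$\int_{-1}^1\frac m\kappa\,d\omega=0.\tag{5.4}$$

*Step 2: gratings.* For large $j$, consider the cubes $Q$ of a coordinate grid of side $1/j$ that meet $\operatorname{spt}\varrho_0$. They lie in a fixed compact subset of $\operatorname{int}\Sigma$. Let $\alpha_Q\ne0$ be the value of $\alpha$ at the center of $Q$. Let $\chi_Q$ be a smooth function with values in $[0,1]$, supported inside $Q$ and equal to $1$ on a fraction $1-1/j$ of it. Put
$$\theta_j(x)=\frac12\sum_Q\chi_Q(x)\cos(\lambda_j\,\alpha_Q\cdot x),\qquad g_j=-\lambda_j^{-2}\theta_j.$$
Then $|\theta_j|\le1/2$. If $\lambda_j$ grows fast enough, we also have:

- $g_j\to0$ in $C^1$;
- $D^2g_j-\theta_j\,\alpha\otimes\alpha\to0$ uniformly;
- $\theta_j\to0$ and $\theta_j^2\to1/8$ in the weak-star topology of $L^\infty(\operatorname{spt}\varrho_0)$.

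*Step 3: the new state.* Put
$$\phi_\omega=\frac m\kappa\,g_j,\qquad u'_\omega=u_\omega+\phi_\omega,\qquad\varrho'=\frac{\varrho\,(1+\theta_j)}{\int\varrho\,(1+\theta_j)},$$
and let $j\to\infty$. Then $\phi_\omega\to0$ in $C^1$, and $D^2\phi_\omega=(m/\kappa)\,\theta_j\,\alpha\otimes\alpha+o(1)$. Since $0\le K_t(\alpha,\alpha)\le\kappa$,
$$\det(I+K_tD^2\phi_\omega)=1+\theta_j\,\frac m\kappa\,K_t(\alpha,\alpha)+o(1)\ge\tfrac12+o(1).$$
Together with (5.4) and Lemma 3.3(c), this gives (S1) for large $j$. Condition (S2) persists because $\phi_\omega$ vanishes for $|s-\omega|\le r'$ and tends to $0$ in $C^1$.

At $t=1$ we obtain
$$F'=F\,\frac{1+\theta_j}{1+m\theta_j}+o(1).$$
For $|s-\omega|\ge r$ the fraction equals $1$. Elsewhere it lies in $[1/3,3]$, and there $F\le\delta+\varepsilon/4$. So $|F'-F|\le2\delta+\varepsilon/2+o(1)$, and (5.2) gives the bound on $f'-f$. At $\omega=s$ the fraction is at most $3/2$, which bounds the level.

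The condition on the $h_i$ holds for large $j$ because $\varrho'\to\varrho$ weakly. Finally, $\sqrt{1+\theta}\le1+\theta/2-\theta^2/16$ for $|\theta|\le1/2$. Hence
$$\limsup_j\int\sqrt{\varrho'}\le\Big(1-\frac1{128}\Big)\int\sqrt\varrho<0.995\int\sqrt\varrho.\qquad∎$$

### 5.4. Passing to the Limit

*Proof of Theorem 5.1.* Let $\varepsilon_j=2^{-j}\eta/12$. Starting from the initial state, define $(u^j,\varrho_j)$ for $j\ge1$ by applying Lemma 5.2 and then Lemma 5.3, both with $\varepsilon=\varepsilon_j$. In Lemma 5.3 we use the functions $h_i=\min(1,\sqrt{\varrho_i})$ for $i<j$. The levels satisfy $\delta_j\le3\varepsilon_j$ for $j\ge1$, and
$$\|u^j-u^{j-1}\|_{C^1}\le2\varepsilon_j,\qquad-\delta_{j-1}-4\varepsilon_j\le f^j-f^{j-1}\le4\varepsilon_j.$$

*The inputs.* The functions $f^j$ converge uniformly on $[-1,1]\times M$ to a continuous function $f$. Each $f_\omega$ is a probability density supported in $W$. Moreover $f_\omega\le\rho+2\eta/3+4\sum_j\varepsilon_j=\rho+\eta$. This proves assertion 1.

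*The barycenter.* The potentials converge in $C^1$ to functions $u_\omega$ with $\int u_\omega\,d\omega=0$. Hence $T^j_\omega$ converges uniformly to $T_\omega=E_1(\cdot,du_\omega)$. The transforms $U^j_\omega$ converge uniformly to the transform $U_\omega$ of $u_\omega$, so (3.1) passes to the limit. By Lemma 3.1 the differentials $dU_\omega^j$ are uniformly bounded. Thus $U_\omega$ is locally Lipschitz in charts.

Let $\bar\mu$ be a weak limit point of the $\varrho_j$. Then $(T_\omega)_\#\bar\mu=f_\omega\,\mathrm{vol}$ for every $\omega$. By Lemma 3.2, $\bar\mu$ is the unique barycenter.

*Singularity.* The numbers $e_i=\int\sqrt{\varrho_i}$ satisfy $e_i\le0.995^i\,e_0$. We have
$$\int h_i\,d\mathrm{vol}\le e_i,\qquad\int(1-h_i)\,\varrho_i\le\int_{\{\varrho_i<1\}}\varrho_i\le e_i.$$
Each stage $j>i$ changes the integral of $h_i$ against the current density by at most $\varepsilon_j$. Therefore $\int(1-h_i)\,d\bar\mu\le e_i+\varepsilon_i$.

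These bounds are summable in $i$. So $h_i\to0$ almost everywhere for $\mathrm{vol}$, while $h_i\to1$ almost everywhere for $\bar\mu$. Thus $\bar\mu$ is concentrated on a set of volume zero. ∎

The phenomenon is approached by finite samples and finite anisotropies.

**Corollary 5.4.** *Let $(G,\mathfrak h)$ be as in Section 2.2, and let $f_\omega$ be given by Theorem 5.1 for $d_\infty$. Draw $\omega_1,\omega_2,\dots$ independently and uniformly from $[-1,1]$, and let $\zeta_N\to\infty$. Let $\bar\mu_N$ be a barycenter of $f_{\omega_1},\dots,f_{\omega_N}$ for $d_{\zeta_N}$. Almost surely, $\bar\mu_N$ converges weakly to a singular measure and $\operatorname{Ent}(\bar\mu_N)\to\infty$.*

*Proof.* The inputs, the measures $\bar\mu_N$ and the singular barycenter $\bar\mu$ are supported in one compact set $\Omega'$. On this set $d_{\zeta_N}\to d_\infty$ uniformly. For the distance $d_\infty$, the functions $\omega\mapsto W_2^2(\nu,f_\omega)$ with $\nu$ supported in $\Omega'$ are uniformly bounded and equicontinuous. So the empirical barycenter functionals almost surely converge uniformly in $\nu$ to the population functional. Every limit point of $\bar\mu_N$ minimizes this functional and therefore equals $\bar\mu$. Finally, $\operatorname{Ent}$ is weakly lower semicontinuous on measures supported in $\Omega'$, and it is infinite at $\bar\mu$. ∎

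We add two remarks.

- For finite $\zeta$, formula (3.2) shows that $\kappa$ is strictly positive. The divergence of $\int d\omega/\kappa$ used in Lemma 5.3 is then lost, in agreement with [16, 18].
- On SE(2) one can take $\alpha=-\sin\theta\,dx+\cos\theta\,dy$. The crests of every grating are then nearly parallel to the local orientation. The mass of the barycenter thus gathers on ever finer oriented line elements.

## 6. Conclusion

Anisotropy alone can make a Wasserstein barycenter more concentrated than all of its inputs.

1. On a fixed compact region of SE(2), the largest gain in peak density for $N$ equally weighted inputs is of order $\min(N^2,\zeta^{4/3})$. An analogous law holds for every left-invariant fat distribution (Theorem 4.1).
2. In the sub-Riemannian limit of these geometries, Jensen's inequality for the entropy fails by an arbitrarily large amount, already for three measures (Theorem 4.1).
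3. On every complete sub-Riemannian manifold of constant rank less than its dimension, a population of uniformly bounded continuous densities can have a purely singular barycenter (Theorem 5.1).

Several questions remain. Our construction does not estimate the Hausdorff dimension of the singular barycenter, and its inputs are only shown to be continuous. We do not know the smallest possible dimension, or whether uniformly smooth inputs can have a singular barycenter. For applications to images, it would also be useful to know how much of the concentration survives entropic regularization and projection to the plane.
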